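# THE LIMITS OF THE SUBMODULAR OPTIMIZATION APPROACH TO BICRITERIA SCHEDULING BEYOND UNIFORM MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura, Shakhlevich, and Strusevich find the trade-off between the makespan and the total compression cost of preemptive jobs on uniform machines by describing the feasible processing amounts with submodular inequalities. We determine how far this approach extends to more general machine environments. We allow any submodular rank function and a separate unit of measurement for each job, both chosen from the speeds alone, and study the factor that the best such description loses in the makespan. For uniform machines with eligibility constraints, the supremum of this factor is exactly $e/2$. For $m$ unrelated machines and an unrestricted number of jobs, its worst-case value is $(1+o(1))\ln m$. It is $(1+o(1))\sqrt{\ln m}$ for two machine types and $\Theta((\ln m)^{1-1/k})$ for a fixed number $k\ge2$ of types. The upper bounds give approximate efficiency frontiers with $O(n^2)$ break points for $n$ jobs with arbitrary release dates. The lower bounds hold with zero release dates. They also apply to every rule that sees only the order of the rescaled unit costs and never exceeds the optimal cost.

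**Key words.** submodular optimization, parallel machine scheduling, controllable processing times, lower bounds, bipartite matching

**AMS subject classifications.** 90C27, 90B35, 05C70

## 1. Introduction.

In this paper, we establish the limits of a method for preemptive scheduling with controllable processing times. There are $n$ jobs, forming a set $N$, and parallel machines $M_1,\ldots,M_m$. Job $j$ becomes available at a release date $r(j)\ge0$. It must receive a processing amount $p(j)$, to be selected from an interval $[l(j),u(j)]$ with $l(j)\ge0$. Given unit costs $w(j)\ge0$, the *total compression cost* is $\sum_{j}w(j)(u(j)-p(j))$. Jobs may be interrupted and moved freely, but at any moment a job occupies at most one machine and a machine serves at most one job.

For $d\ge r_{\max}=\max_j r(j)$, let $W(d)$ be the least cost of a schedule with makespan at most $d$, or $+\infty$ if there is none. This function describes the *efficiency frontier* of the two criteria.

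Machine $M_i$ processes job $j$ at speed $s_i(j)\ge0$, and every job has a positive speed on some machine. We call the matrix of speeds a *system*. The machines are

- *uniform* if $s_i(j)=s_i$ for all $j$;
- *uniform with eligibility constraints* if $s_i(j)\in\{0,s_i\}$, so that each job is confined to its own subset of the machines;
- *unrelated* if the speeds are arbitrary;
- *of $k$ types* if they can be divided into $k$ groups so that $s_i(j)$ depends only on $j$ and on the group of $M_i$.

For uniform machines, the feasible vectors $\mathbf p$ are described exactly by inequalities $p(X)\le\varphi(X)$, $X\subseteq N$, where $p(X)=\sum_{j\in X}p(j)$ and $\varphi$ is submodular. Building on [11, 12], Shioura, Shakhlevich, and Strusevich [14] turn this fact into a general methodology for bicriteria problems. It gives the frontier in closed form, and the optimal vector depends on the unit costs only through their order. Later developments are surveyed in [15].

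Identical machines with eligibility constraints also admit a submodular description, while unrelated machines in general do not; see [4, 5] and the discussion in [6, section 4.3]. Exact solutions for unrelated machines rely on the linear program of Lawler and Labetoulle [8]. Lai and Sahni [7] likewise use linear programming for uniform machines whose eligibility is determined by memory size. We are not aware of earlier bounds on how closely these environments can be described by submodular inequalities.

A small example shows what is involved. Take two machines of speeds 2 and 1. Job 1 can use both, and job 2 can use only the faster one. In one unit of time the capacity inequalities are $p(1)\le2$, $p(2)\le2$, and $p(1)+p(2)\le3$. The vector $(2,1)$ satisfies them but needs time $5/4$. However, the true constraints are $p(2)\le2$ and $2p(1)+p(2)\le4$, and these become submodular once job 1 is measured in a different unit. A convincing lower bound must therefore allow every job to be rescaled.

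We define the *gap* of a system as the factor by which its best submodular description, over all choices of units, can underestimate the makespan. Table 1 gives the worst-case gaps.

TABLE 1
*Worst-case gap. The number of jobs is unrestricted, and asymptotic bounds are for $m\to\infty$.*

| Machines | Previously known | This paper |
|---|---|---|
| Uniform | $1$, see [14] | N/A |
| Identical, with eligibility | $1$, see [6] | N/A |
| Uniform, with eligibility | N/A | $e/2$ (supremum over all $m$) |
| Unrelated, two types | N/A | $(1+o(1))\sqrt{\ln m}$ |
| Unrelated, fixed $k\ge2$ types | N/A | $\Theta((\ln m)^{1-1/k})$ |
| Unrelated | N/A | $\ln m\pm O(\ln\ln m)$ |

Thus the method of [14] handles arbitrary eligibility constraints on uniform machines with a loss of less than 36% in the makespan, and no choice of rank function or units improves the constant $e/2$. For two types of unrelated machines, no constant is possible.

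The lower bounds are unconditional. They concern the method rather than computational complexity, since each single value $W(d)$ can be found by linear programming. They also cover network models such as that of [3], in which the processing amounts are supplies routed to a sink, because the routable supply vectors form a polymatroid [9].

An upper bound of order $\ln m$ is what one expects from grouping speeds geometrically. The fractional powers in Table 1 come from a connection between choosing units and finding small sets that contain a translate of every $k$-tuple of numbers. Such sets are studied by Alon, Bukh, and Sudakov [1]. We use their digit construction in section 5, and Lemma 7 is a weighted continuous analogue of their counting bound.

Section 2 defines the gap and relates it to the frontier. Section 3 treats eligibility constraints, section 4 treats unrelated machines, and section 5 treats a fixed number of types. Section 6 concludes.

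## 2. General principles.

Let $F$ be the set of vectors $\mathbf p$ that can be processed in one unit of time when all jobs are available. By [8], it consists of the vectors $p(j)=\sum_i s_i(j)q_{ij}$, where $(q_{ij})$ is a nonnegative matrix with all row and column sums at most 1. The polytope $F$ is closed downward in the nonnegative orthant, and an interval of length $d$ corresponds to $dF$.

For $\mathbf w\ge\mathbf 0$, put $h(\mathbf w)=\max\{\mathbf w\cdot\mathbf p\mid\mathbf p\in F\}$. The matrices above are the fractional matchings between machines and jobs. By the integrality of the bipartite matching polytope and duality [10], $h(\mathbf w)$ is the largest weight of a matching with edge weights $w(j)s_i(j)$, and

$$h(\mathbf w)=\min\Big\{\sum_j y_j+\sum_i z_i\ \Big|\ \mathbf y,\mathbf z\ge\mathbf 0,\ \ y_j+z_i\ge w(j)s_i(j)\text{ for all }i,j\Big\}.\tag{1}$$

A function $\rho:2^N\to\mathbb R$ is *submodular* if $\rho(X\cup Y)+\rho(X\cap Y)\le\rho(X)+\rho(Y)$ for all $X,Y$. We always assume $\rho(\emptyset)=0$. A *submodular model* consists of such a function and a positive vector $\gamma$ of units. It defines the region

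$$P(\gamma,\rho)=\Big\{\mathbf p\ge\mathbf 0\ \Big|\ \sum_{j\in X}\gamma(j)p(j)\le\rho(X),\ X\subseteq N\Big\}.$$

The model has *ratio* $c$ if $F\subseteq P(\gamma,\rho)\subseteq cF$. The *gap* $g$ of the system is the infimum of the ratios of its models.

For given $\gamma$, let $\rho_\gamma(X)$ be the largest weight of a matching between the machines and the jobs of $X$, with edge weights $\gamma(j)s_i(j)$. This function is nondecreasing, and it is submodular by a theorem of Shapley [13]. Define

$$H_\gamma(\mathbf w)=\int_0^\infty\rho_\gamma\big(\{j\mid w(j)\ge a\gamma(j)\}\big)\,da,\qquad g_\gamma=\max_{\mathbf w\ge\mathbf 0,\ \mathbf w\ne\mathbf 0}\frac{H_\gamma(\mathbf w)}{h(\mathbf w)}.\tag{2}$$

LEMMA 1. *The least ratio of a model with units $\gamma$ is $g_\gamma$, and it is attained by $\rho_\gamma$. Hence $g=\inf_\gamma g_\gamma$.*

*Proof.* The inclusion $F\subseteq P(\gamma,\rho)$ is equivalent to $\rho\ge\rho_\gamma$. Thus $P(\gamma,\rho_\gamma)$ is the smallest admissible region. By the greedy theorem for polymatroids [10, Chapter 44], applied in the variables $\gamma(j)p(j)$, the maximum of $\mathbf w\cdot\mathbf p$ over this region is $H_\gamma(\mathbf w)$. Both $H_\gamma$ and $h$ are continuous and positively homogeneous, so the maximum in (2) exists. Finally, a vector $\mathbf p\ge\mathbf 0$ lies in $cF$ if and only if $\mathbf w\cdot\mathbf p\le c\,h(\mathbf w)$ for all $\mathbf w\ge\mathbf 0$. □

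We need two stability properties. First, multiplying $\gamma$ by a constant does not change $H_\gamma$. Moreover, if $\gamma(j)\le\gamma'(j)\le\beta\gamma(j)$ whenever $w(j)>0$, then

$$H_\gamma(\mathbf w)/\beta\le H_{\gamma'}(\mathbf w)\le\beta H_\gamma(\mathbf w).\tag{3}$$

Indeed, passing to $\gamma'$ shrinks the sets in (2) and multiplies their edge weights by at most $\beta$. This gives the right inequality. The left one follows by applying it to $\gamma'$ and $\beta\gamma$. In particular, rational units lose arbitrarily little.

Second, if primes refer to another system on the same jobs, then

$$F'\subseteq F\subseteq\beta F'\quad\Longrightarrow\quad g_\gamma\le\beta g'_\gamma,\tag{4}$$

because $F\subseteq P(\gamma,\beta\rho'_\gamma)\subseteq\beta g'_\gamma F$.

We now connect the gap with the bicriteria problem, using the following known result.

THEOREM 1 (cf. [14, Theorems 1 and 2]). *Let $\varphi$ be submodular, and let $\sigma$ order the jobs by nonincreasing $w(j)$. Put $w(\sigma(n+1))=0$, $N_t=\{\sigma(1),\ldots,\sigma(t)\}$, and*

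$$\psi_t=u(N_t)+\min_{Y\subseteq N}\{\varphi(Y)-u(Y\cap N_t)-l(Y\setminus N_t)\},\qquad 0\le t\le n.\tag{5}$$

*The constraints $\mathbf l\le\mathbf p\le\mathbf u$ and $p(X)\le\varphi(X)$, $X\subseteq N$, are feasible if and only if $\psi_0=0$. In that case the maximum of $\mathbf w\cdot\mathbf p$ is $\sum_{t=1}^n(w(\sigma(t))-w(\sigma(t+1)))\psi_t$, and it is attained at $p(\sigma(t))=\psi_t-\psi_{t-1}$.*

For an arbitrary system and given units, define

$$\varphi(X,d)=\int_0^d\rho_\gamma(\{j\in X\mid r(j)\le\tau\})\,d\tau .$$

For uniform machines and $\gamma=\mathbf 1$ this is the rank function of [14]. Let $\widetilde W(d)$ be the least compression cost of a vector $\mathbf p\in P(\gamma,\varphi(\cdot,d))$ with $\mathbf l\le\mathbf p\le\mathbf u$, or $+\infty$ if there is none.

THEOREM 2. *Fix a system and units $\gamma$.*

(i) *For all bounds, unit costs, and release dates,*
$$W(g_\gamma d)\le\widetilde W(d)\le W(d),\qquad d\ge r_{\max}.$$
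*Where it is finite, $\widetilde W$ is piecewise linear with $O(n^2)$ break points. It can be found by $O(n^2)$ submodular function minimizations.*

(ii) *Let $r(j)=l(j)=0$ and $u(j)=\max_i s_i(j)$. For some unit costs, $W$ is strictly decreasing on $[0,1]$ and $\widetilde W(d)=W(g_\gamma d)$ for $0\le d\le1/g_\gamma$.*

(iii) *For the data in* (ii), *there is an ordering $\sigma$ with the following property. If a vector $\mathbf p$ has cost at most $W(1)$ for every $\mathbf w$ such that $w(j)/\gamma(j)$ is nonincreasing along $\sigma$, then $\mathbf p$ needs makespan at least $g_\gamma$.*

*Proof.* Multiply the speeds, bounds, and processing amount of job $j$ by $\gamma(j)$, and divide its unit cost by $\gamma(j)$. We may then assume $\gamma=\mathbf 1$. Write $\rho=\rho_\gamma$, $P=P(\gamma,\rho)$, and $c=g_\gamma\ge1$.

(i) The release dates divide $[0,d]$ into intervals $[\tau_k,\tau_{k+1}]$. Adding their capacity inequalities shows that every feasible schedule satisfies $p(X)\le\varphi(X,d)$. Hence $\widetilde W(d)\le W(d)$.

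Conversely, the polymatroid of a sum of nondecreasing submodular functions is the Minkowski sum of their polymatroids [10, Chapter 44]. A vector feasible for $\widetilde W(d)$ is therefore a sum of vectors $\mathbf p_k\in(\tau_{k+1}-\tau_k)P$, where $\mathbf p_k$ involves only jobs released by $\tau_k$. Since $P\subseteq cF$, we can process $\mathbf p_k$ in $[c\tau_k,c\tau_{k+1}]$. Hence $W(cd)\le\widetilde W(d)$.

To count break points, we use the monotonicity argument of Topkis [16]. Fix $t$, and let $\Phi_d(Y)$ be the function minimized in (5). For $d\ge r_{\max}$ it is linear in $d$ with slope $\rho(Y)$. If $Y$ minimizes $\Phi_d$ and $Y'$ minimizes $\Phi_{d'}$, where $d'>d$, then

$$\Phi_{d'}(Y\cap Y')-\Phi_{d'}(Y')\le\Phi_d(Y\cap Y')-\Phi_d(Y')\le\Phi_d(Y)-\Phi_d(Y\cup Y')\le0.$$

So the smallest minimizer shrinks as $d$ grows, and the concave function $\psi_t(d)$ has at most $n+1$ pieces. The last piece corresponds to $Y=\emptyset$. Each minimization gives a supporting line, so the line-intersection method of [2] finds all pieces with $O(n)$ minimizations. Theorem 1 then gives $\widetilde W$.

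(ii) Let $\mathbf w^*$ attain the maximum in (2). Both $F$ and $P$ lie in the box $[\mathbf 0,\mathbf u]$. For $d\le1$ we therefore have

$$W(d)=\mathbf w^*\cdot\mathbf u-d\,h(\mathbf w^*),\qquad \widetilde W(d)=\mathbf w^*\cdot\mathbf u-cd\,h(\mathbf w^*).$$

(iii) Order the jobs by nonincreasing $w^*(j)$. Taking the indicator vector of $N_t$ as the cost vector gives $p(N_t)\ge\rho(N_t)$. Sum these inequalities with the coefficients $w^*(\sigma(t))-w^*(\sigma(t+1))$. This gives $\mathbf w^*\cdot\mathbf p\ge H_\gamma(\mathbf w^*)=c\,h(\mathbf w^*)$, so $\mathbf p\in dF$ implies $d\ge c$. □

Part (iii) makes no assumption on how $\mathbf p$ is computed. Any rule that fixes its units independently of the costs, sees only the order of the rescaled costs, and guarantees cost at most $W(d)$ must sometimes use makespan at least $gd$.

## 3. Uniform machines, eligibility constraints: The exact gap.

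In this section $s_i(j)\in\{0,s_i\}$, and we call the pair $(i,j)$ *eligible* if $s_i(j)>0$. Given $\mathbf w$ and $a,b>0$, let $\nu(a,b)$ be the largest size of a matching of eligible pairs with $w(j)\ge a$ and $s_i\ge b$.

The sets of machines that can be matched into a fixed set of jobs form a transversal matroid. The greedy algorithm for that matroid gives $\rho_{\mathbf 1}(\{j\mid w(j)\ge a\})=\int_0^\infty\nu(a,b)\,db$. Hence

$$H_{\mathbf 1}(\mathbf w)=\int_0^\infty\!\!\int_0^\infty\nu(a,b)\,db\,da.\tag{6}$$

We first bound (6), then show that the bound is sharp, and finally show that changing units does not help.

LEMMA 2. *For uniform machines with eligibility constraints, $g_{\mathbf 1}\le e/2$.*

*Proof.* The map $x\mapsto xe^{1-x}$ is an increasing bijection of $[0,1]$. Define $f$ on $[0,1]$ by $f(xe^{1-x})=e^x$. Then

$$\int_0^1f(\alpha)\,d\alpha=\int_0^1e^x(1-x)e^{1-x}\,dx=\frac e2.\tag{7}$$

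For $\alpha=xe^{1-x}$ and $\beta=x'e^{1-x'}$ we also have

$$\frac{\beta}{f(\alpha)}+\frac{\alpha}{f(\beta)}=(x+x')e^{1-x-x'}\le1.\tag{8}$$

Let $\mathbf y,\mathbf z$ be optimal in (1). For given $a,b$, mark a job with $w(j)\ge a$ if $b\le y_jf(a/w(j))/w(j)$. Mark a machine with $s_i\ge b$ if $a\le z_if(b/s_i)/s_i$.

Suppose that an eligible pair with $w(j)\ge a$ and $s_i\ge b$ has no marked member. Then (8) gives

$$y_j+z_i<w(j)s_i\left(\frac{b/s_i}{f(a/w(j))}+\frac{a/w(j)}{f(b/s_i)}\right)\le w(j)s_i,$$

contrary to (1). Thus $\nu(a,b)$ is at most the number of marks.

By (7), the points $(a,b)$ at which job $j$ is marked form a set of area at most $ey_j/2$. For machine $M_i$ the area is at most $ez_i/2$. Integration yields $H_{\mathbf 1}(\mathbf w)\le(e/2)h(\mathbf w)$. □

Equality holds in (8) when $x+x'=1$. This suggests which jobs and machines should be paired in an extremal example.

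LEMMA 3. *There are uniform systems with eligibility constraints for which $g_{\mathbf 1}$ is arbitrarily close to $e/2$.*

*Proof.* Take a small $\delta>0$, a large $T$, and a large integer $K$. Consider the region and the measure

$$\Omega=\{(v,y)\in(0,\infty)^2\mid |\ln v|\le T,\ |\ln(y/v)|\le T\},\qquad d\pi=\frac{dv\,dy}{vy^2}.$$

The coordinate $v$ will serve as a unit cost or a speed, and $y$ as a dual variable. Notice that $\int_\Omega y\,d\pi=4T^2$.

Partition $\Omega$ into finitely many measurable cells, within each of which $v$ and $y$ vary by a factor of at most $1+\delta$. Let $v_D$ and $y_D$ be their suprema on cell $D$. For each cell, create $\lceil K\pi(D)\rceil$ jobs of unit cost $v_D$ and equally many machines of speed $v_D$. A job of cell $D$ and a machine of cell $D'$ form an eligible pair if and only if

$$v_Dv_{D'}\le(1+\delta)^2(y_D+y_{D'}).\tag{9}$$

Any job without an eligible machine is discarded. By (9), the numbers $(1+\delta)^2y_D$ are feasible in (1). Therefore

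$$h(\mathbf w)\le8(1+\delta)^3KT^2+O(1),\tag{10}$$

where the last term does not depend on $K$.

We next construct a large matching for given $a,b$. To each $(x,\xi)\in[\delta,1-\delta]^2$ assign a job point $(v,y)$ and a machine point $(v',y')$ by

$$v=\frac{a}{xe^{1-x}},\qquad y=\frac{ab(1-x)}{ex\xi},\qquad v'=\frac{b}{(1-x)e^{x}},\qquad y'=\frac{abx}{e(1-x)(1-\xi)}.$$

The positive quantities $v/a$, $y/(vb)$, $v'/b$, and $y'/(v'a)$ are continuous functions of $(x,\xi)$ alone. Their logarithms are thus bounded in absolute value by some $C=C(\delta)$. Suppose that $|\ln a|,|\ln b|\le T-C$, so that both points lie in $\Omega$.

We have $v\ge a$ and $v'\ge b$. By the Cauchy–Schwarz inequality,

$$\frac{y+y'}{vv'}=\frac{(1-x)^2}{\xi}+\frac{x^2}{1-\xi}\ge1.$$

The cells $D,D'$ of the two points therefore satisfy (9), together with $v_D\ge a$ and $v_{D'}\ge b$.

Both maps from the square to $\Omega$ are injective, since $v,v'$ are strictly monotone in $x$ and, for fixed $x$, $y,y'$ are strictly monotone in $\xi$. In the coordinates $(\ln v,1/y)$, the measure $\pi$ is Lebesgue measure and both Jacobian matrices are triangular. The absolute values of their determinants are

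$$\frac{1-x}{x}\cdot\frac{ex}{ab(1-x)}=\frac e{ab}\qquad\text{and}\qquad\frac{x}{1-x}\cdot\frac{e(1-x)}{abx}=\frac e{ab}.$$

Give the square the constant density $Ke/(ab)$. Under either map, a cell $D$ then receives mass at most $K\pi(D)$. Spread the mass sent to each pair of cells evenly over its job–machine pairs. The result is a fractional matching of size $Ke(1-2\delta)^2/(ab)$. By integrality, $\nu(a,b)$ is at least this number, and (6) gives

$$H_{\mathbf 1}(\mathbf w)\ge4Ke(1-2\delta)^2(T-C)^2.$$

Divide by (10), and let $K\to\infty$, then $T\to\infty$, and then $\delta\to0$. □

To rule out a better choice of units, we place many copies of this example at widely separated speeds. Whatever the units, some copy will have nearly equal ones.

LEMMA 4. *Let $B$ be a uniform system with eligibility constraints and with $g_{\mathbf 1}=c$. For every $\varepsilon>0$, there is a system of the same kind with $g\ge c-\varepsilon$.*

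*Proof.* Let $J$ be the job set of $B$, and scale its speeds to be at most 1. Choose $\mathbf w\ne\mathbf 0$ with $H^B_{\mathbf 1}(\mathbf w)=c\,h^B(\mathbf w)$, where the superscript refers to $B$. Take large integers $q$ and $K\ge10$.

The new system has $q|J|$ families of jobs. Let $\iota_1,\ldots,\iota_R$ be all injections of $J$ into the set of families. Each family contains $qK^{2R}$ jobs. One special machine has speed 1 and is eligible for all jobs. The other machines form layers $k=1,\ldots,R$. For each machine $M_i$ of $B$, layer $k$ has $K^{2k}$ machines of speed $K^{-k}s_i$. They are eligible exactly for the jobs of those families $\iota_k(j)$ for which $(i,j)$ is eligible in $B$.

Consider any units $\gamma$. Suppose first that $\gamma(j)>2\gamma(j')$ for two jobs. Let $\mathbf w'$ be 1 on these jobs and 0 elsewhere. Then $h(\mathbf w')\le1+1/K$, while the special machine alone gives

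$$H_\gamma(\mathbf w')\ge\frac1{\gamma(j)}\,\gamma(j)+\Big(\frac1{\gamma(j')}-\frac1{\gamma(j)}\Big)\gamma(j')>\frac32.$$

Thus $g_\gamma>15/11>e/2\ge c$.

Otherwise, we may assume that all units lie in $[1,2]$. Divide this range into $q$ equal intervals. Every family contains $K^{2R}$ jobs whose units lie in one interval, and this interval is the same for some $|J|$ families. These families form the image of some $\iota_k$. For each $j\in J$, select $K^{2k}$ such jobs from family $\iota_k(j)$ and give them unit cost $w(j)$. Give all other jobs unit cost 0, and call the resulting vector $\mathbf w'$.

Every matching of $B$ can be repeated $K^{2k}$ times in layer $k$. By (3),

$$H_\gamma(\mathbf w')\ge\frac{H_{\mathbf 1}(\mathbf w')}{1+1/q}\ge\frac{K^kH^B_{\mathbf 1}(\mathbf w)}{1+1/q}.$$

To bound $h(\mathbf w')$, split a matching of the selected jobs into three parts.

- Its part in layer $k$, with multiplicities divided by $K^{2k}$, is a fractional matching of $B$. This part has weight at most $K^kh^B(\mathbf w)$.
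- The special machine and the layers before $k$ have total speed $O(K^{k-1})$.
- In the layers after $k$, each of the $|J|K^{2k}$ selected jobs has speed at most $K^{-k-1}$.

Hence $h(\mathbf w')\le K^k(h^B(\mathbf w)+O(1/K))$, with a constant depending only on $B$ and $\mathbf w$. For sufficiently large $q$ and $K$, we obtain $g_\gamma\ge c-\varepsilon$ for every $\gamma$. □

Lemmas 2, 3, and 4 give the main result of this section.

THEOREM 3. *The supremum of the gap over uniform systems with eligibility constraints is $e/2$. The model $(\mathbf 1,\rho_{\mathbf 1})$ has ratio at most $e/2$ for every such system.*

## 4. Unrelated machines, arbitrary speeds: A logarithmic gap.

For unrelated machines, the gap is governed by how widely the rescaled speeds on a single machine are spread. We measure this as follows.

Let $A\subset\mathbb R$ be finite. For $v\in A$, let $v^+$ be the next larger element of $A$, with $v^+=+\infty$ for the largest one. Put $f_A(x)=\max\{e^{v-x}\mid v\in A,\ v\le x\}$, where an empty maximum is 0. Define

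$$\Lambda(A)=\int_{-\infty}^{\infty}f_A(x)\,dx=\sum_{v\in A}\big(1-e^{v-v^+}\big)=\int_0^\infty\max\{e^v\mid v\in A,\ ae^v\le1\}\,da.\tag{11}$$

The sum is obtained by integrating over each $[v,v^+)$, and the last expression by substituting $a=e^{-x}$. Each term of the sum is at most $\min\{1,v^+-v\}$. Consequently,

$$\Lambda(A)\le\kappa+\ell\quad\text{if $A$ is covered by $\kappa$ intervals of total length $\ell$.}\tag{12}$$

The next two lemmas bound the gap from both sides in terms of $\Lambda$.

LEMMA 5. *Let $A_i=\{\ln(\gamma(j)s_i(j))\mid j\in N,\ s_i(j)>0\}$ and $\lambda=\max_i\Lambda(A_i)$. Then $g_\gamma\le1+\lambda$.*

*Proof.* As in Theorem 2, we may assume $\gamma=\mathbf 1$. Let $\mathbf y,\mathbf z$ be optimal in (1). For every pair $(i,j)$, at least one of $(1+\lambda)y_j$ and $(1+1/\lambda)z_i$ is at least $w(j)s_i(j)$. Bounding each edge of a matching accordingly, we get

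$$\rho_{\mathbf 1}(\{j\mid w(j)\ge a\})\le\sum_{j:\,w(j)\ge a}\frac{(1+\lambda)y_j}{w(j)}+\sum_i\max\{e^v\mid v\in A_i,\ ae^v\le(1+1/\lambda)z_i\}.$$

Integrating over $a$ and using (11) gives

$$H_{\mathbf 1}(\mathbf w)\le(1+\lambda)\sum_jy_j+(1+1/\lambda)\sum_iz_i\Lambda(A_i)\le(1+\lambda)h(\mathbf w).\qquad\square$$

LEMMA 6. *Attach pairwise disjoint job sets $J_i$ to distinct machines $M_i$, $i\in I$, so that $s_i(j)>0$ for $j\in J_i$. Put $w(j)=1/s_i(j)$ for $j\in J_i$, and $w(j)=0$ for all other jobs. Then*

$$H_\gamma(\mathbf w)\ge\sum_{i\in I}\Lambda\big(\{\ln(\gamma(j)s_i(j))\mid j\in J_i\}\big).$$

*Proof.* For $j\in J_i$, the condition $w(j)\ge a\gamma(j)$ means $a\gamma(j)s_i(j)\le1$. Match each $M_i$ to such a job of $J_i$ with the largest $\gamma(j)s_i(j)$, if there is one. Then integrate over $a$, using (11). □

We now construct a set of jobs whose speeds cannot be concentrated on all machines at once. Let $k\ge2$ and $0<\varepsilon\le1$, and let $D\subset\mathbb R^{k-1}$ be a polytope of positive volume. For $\mathbf t=(t_2,\ldots,t_k)\in D$, round each coordinate down to a multiple of $\varepsilon$ and prepend a zero. This gives a vector $\mathbf v=(0,v_2,\ldots,v_k)$. Let $V$ be the finite set of these vectors. A *batch* contains one job for each $\mathbf v\in V$, with speed $e^{v_\alpha}$ on the $\alpha$th of $k$ designated machines or machine types.

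LEMMA 7. *For any units $\gamma(\mathbf v)$ of the jobs of a batch, the sets $A_\alpha=\{v_\alpha+\ln\gamma(\mathbf v)\mid\mathbf v\in V\}$ satisfy*

$$\frac1k\sum_{\alpha=1}^k\Lambda(A_\alpha)\ \ge\ \lambda^*:=e^{-\varepsilon}\left(\frac{\operatorname{vol}D}{k-1}\right)^{1/k}.$$

*Proof.* Use the sum in (11) for $A_1$ and the first integral for the other sets. Translation invariance gives

$$\prod_{\alpha=1}^k\Lambda(A_\alpha)=\int_{\mathbb R^{k-1}}\ \sum_{x\in A_1}\big(1-e^{x-x^+}\big)\prod_{\alpha=2}^kf_{A_\alpha}(t_\alpha+x)\ d\mathbf t.$$

Fix $\mathbf t\in D$. Let $\mathbf v$ be its rounded vector, and let $\theta=\ln\gamma(\mathbf v)$, which belongs to $A_1$. For $x\ge\theta$ and $\alpha\ge2$, the element $v_\alpha+\theta$ of $A_\alpha$ shows that $f_{A_\alpha}(t_\alpha+x)\ge e^{\theta-x-\varepsilon}$.

Since $1-\zeta\ge(1-\zeta^{k-1})/(k-1)$ for $0\le\zeta\le1$, the integrand at $\mathbf t$ is at least

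$$\frac{e^{-(k-1)\varepsilon}}{k-1}\sum_{x\in A_1,\ x\ge\theta}\Big(e^{(k-1)(\theta-x)}-e^{(k-1)(\theta-x^+)}\Big)=\frac{e^{-(k-1)\varepsilon}}{k-1}.$$

Integrate over $D$ and apply the inequality between the arithmetic and geometric means. □

For the upper bounds, we first remove negligible speeds. Let $m\ge3$, and set to zero every speed of a job that is less than its largest speed divided by $m\ln m$. Call the result the *truncated* system, and let $F'$ be its polytope.

In a schedule of length 1, the pieces processed at the removed speeds last at most $m$ in total. They can instead be processed one after another at the end, each on the fastest machine of its job, in time at most $1/\ln m$. Hence

$$F'\subseteq F\subseteq(1+1/\ln m)F'.\tag{13}$$

In the truncated system, the logarithms of the positive speeds of each job lie in an interval of length $L=\ln m+\ln\ln m$.

THEOREM 4. *The supremum of the gap over systems with $m$ unrelated machines and any number of jobs is $\ln m\pm O(\ln\ln m)$.*

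*Proof.* For the upper bound, take $\gamma(j)=1/\max_is_i(j)$. In the truncated system all sets $A_i$ of Lemma 5 lie in $[-L,0]$. That lemma, together with (4), (12), and (13), gives $g\le(1+1/\ln m)(L+2)$.

For the lower bound, let $m$ be large and put

$$k=\lceil\ln m\rceil,\qquad\varepsilon=1/\ln m,\qquad L_0=\ln m-2\ln\ln m,\qquad D=[0,L_0]^{k-1}.$$

Then $\lambda^*=e^{-\varepsilon}L_0((k-1)L_0)^{-1/k}\ge\ln m-O(\ln\ln m)$. For every set $U$ of $k$ machines, create a batch on $U$ whose jobs have speed zero elsewhere.

Fix any $\gamma$, and let $A(U,i)$ be the set of Lemma 7 for machine $M_i$ and the batch on $U$. The average of $\Lambda(A(U,i))$ over all pairs with $i\in U$ is at least $\lambda^*$. Group these pairs by the set $U\setminus\{i\}$. For some set $U_0$ of $k-1$ machines, we obtain

$$\sum_{i\notin U_0}\Lambda\big(A(U_0\cup\{i\},i)\big)\ge(m-k+1)\lambda^*.$$

For each $i\notin U_0$, attach the batch on $U_0\cup\{i\}$ to $M_i$. With $\mathbf w$ as in Lemma 6, we have $H_\gamma(\mathbf w)\ge(m-k+1)\lambda^*$.

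Among the jobs of positive unit cost, a machine outside $U_0$ can process only its attached batch. It therefore contributes at most 1 to $h(\mathbf w)$. A machine in $U_0$ contributes at most $e^{L_0}$. Thus $h(\mathbf w)\le m-k+1+m/\ln m$, and

$$g_\gamma\ge(1-O(1/\ln m))\lambda^*\ge\ln m-O(\ln\ln m).\qquad\square$$

## 5. Unrelated machines, fixed number of types: Fractional powers of the logarithm.

In this section $k\ge2$ is fixed and $m\to\infty$. The example of Theorem 4 has superpolynomially many jobs. The next example has only $O(m(\ln m)^{2k-2})$ jobs, and all its speeds are positive.

LEMMA 8. *There are systems with $m$ machines of $k$ types for which*

$$g\ge\frac{1-o(1)}{k-1}\,(\ln m)^{1-1/k}.$$

*Proof.* Put $K=\lfloor(m/2)^{1/(k-1)}\rfloor$. Type $\alpha<k$ has $m_\alpha=K^{\alpha-1}$ machines, and type $k$ has the remaining $m_k\ge K^{k-1}$ machines. Let $\varepsilon=1/\ln K$ and $E=(\ln K)^{2k}$. With $t_1=0$, define $D$ by

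$$\ln E+1\le t_\alpha-t_{\alpha+1}\le\ln(K/E)-1,\qquad1\le\alpha<k.$$

Its volume is $(\ln K-2\ln E-2)^{k-1}$, so that

$$\lambda^*=\frac{1-o(1)}{k-1}(\ln m)^{1-1/k}.$$

After rounding, each difference $v_\alpha-v_{\alpha+1}$ is a multiple of $\varepsilon$ between $\ln E$ and $\ln(K/E)$. In particular, $|V|\le(\ln K)^{2k-2}=o(E)$. The system consists of $km$ batches on these $k$ types.

Fix any $\gamma$. By Lemma 7, each batch has a type $\alpha$ with $\Lambda(A_\alpha)\ge\lambda^*$, and at least $m$ batches share the same $\alpha$. Attach a different one of these batches to each machine of type $\alpha$. Lemma 6 gives a vector $\mathbf w$ with $H_\gamma(\mathbf w)\ge m_\alpha\lambda^*$.

Now consider the weight of a matching.

- The machines of type $\alpha$ contribute at most $m_\alpha$.
- The machines of a type $\beta<\alpha$ contribute at most $m_\beta(K/E)^{\alpha-\beta}\le m_\alpha/E$.
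- On the types $\beta>\alpha$, each of the $m_\alpha|V|$ attached jobs contributes at most $1/E$.

Hence $h(\mathbf w)\le(1+o(1))m_\alpha$, uniformly in $\gamma$, and the bound follows. □

To match this order of growth, we choose the units so that each type sees only a small part of the logarithmic range. The procedure below adapts the digit construction in [1, Theorem 2.1]. Digits are numbered from the least significant one.

PROCEDURE UNITS.

INPUT: A truncated system with $m\ge3$ machines of $k$ types

OUTPUT: Units $\gamma$

**Step 1.** Put $q=\lceil L^{1/k}\rceil$. Perform Steps 2 and 3 for each job $j$.

**Step 2.** Let $s_{\min}$ be the smallest positive speed of $j$. Write its speed on type $\alpha$, if positive, as $s_{\min}e^{v_\alpha}$, where $0\le v_\alpha\le L$.

**Step 3.** Choose an integer $\theta\in[0,q^k)$ such that the $\alpha$th base-$q$ digit of $\lfloor v_\alpha\rfloor+\theta$ is zero for every such type $\alpha$. Put $\gamma(j)=e^\theta/s_{\min}$.

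LEMMA 9. *Every system with $m$ machines of $k$ types has $g\le(4+o(1))(\ln m)^{1-1/k}$. For $k=2$, it has $g\le\sqrt{\ln m}+O(1)$.*

*Proof.* Step 3 can be carried out one digit at a time. Indeed, the $\alpha$th digit of the sum depends only on the first $\alpha$ digits of $\theta$, and it takes every value as the $\alpha$th digit of $\theta$ varies.

The rescaled logarithmic speeds $v_\alpha+\theta$ lie in $[0,2q^k)$. Exactly $2q^{k-1}$ integers in this range have $\alpha$th digit zero. So each set $A_i$ of the truncated system is covered by $2q^{k-1}$ unit intervals. Lemma 5, together with (4), (12), and (13), gives

$$g\le(1+1/\ln m)(1+4q^{k-1}),$$

which proves the first claim.

For $k=2$, let the types have $m_1\le m_2$ machines, and let $s'(j)$ and $s''(j)$ be the speeds of job $j$ on them. We use a stronger truncation: remove $s''(j)$ if it is less than $s'(j)/(m\ln m)$, and remove $s'(j)$ if it is less than $s''(j)/\ln m$.

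In a schedule of length 1, the pieces removed from the second type need additional time at most $1/\ln m$, as before. The pieces removed from the first type form a schedule on $m_1$ machines. It can be repeated on $m_1$ machines of the second type with time contracted by the factor $\ln m$. Thus $F'\subseteq F\subseteq(1+2/\ln m)F'$.

Put $\Delta=\sqrt{\ln m+2\ln\ln m}$. For a job that retains both speeds, $\ln(s'(j)/s''(j))$ lies in the interval $[-\ln\ln m,\ \ln m+\ln\ln m]$ of length $\Delta^2$. Choose $\gamma(j)$ so that $\ln(\gamma(j)s'(j))$ is a multiple of $\Delta$ and $\ln(\gamma(j)s''(j))\in[0,\Delta)$. For a job with only one positive speed, rescale that speed to 1.

On the first type, $A_i$ then has at most $\Delta+2$ elements. On the second type, it lies in $[0,\Delta)$. Lemma 5, (4), and (12) give $g\le(1+2/\ln m)(\Delta+3)=\sqrt{\ln m}+O(1)$. □

Combining Lemmas 8 and 9, we obtain the following.

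THEOREM 5. *For fixed $k\ge2$, the supremum of the gap over systems with $m$ machines of $k$ types and any number of jobs is $\Theta((\ln m)^{1-1/k})$. For $k=2$ it is $(1+o(1))\sqrt{\ln m}$.*

## 6. Conclusion.

The bicriteria methodology of [14] can be applied to any parallel machine system by using the matching rank function $\rho_\gamma$. The resulting frontier has $O(n^2)$ break points, and its worst-case error in the makespan is exactly the factor $g_\gamma$. Under the best choice of units, the worst case of this factor is $e/2$ for uniform machines with eligibility constraints. It is asymptotically $\sqrt{\ln m}$ for two machine types and $\ln m$ for unrelated machines. By Theorem 2(iii), a method that guarantees the optimal cost with a smaller loss must use more than the order of the rescaled unit costs.

Two questions remain open. For $k\ge3$ types, the coefficients of $(\ln m)^{1-1/k}$ in our bounds are $1/(k-1)$ and 4, and the true value is unknown. Also, the examples of section 3 use general eligibility sets, so the constant may be smaller than $e/2$ for the nested sets that arise from memory constraints [7].

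## REFERENCES

[1] N. Alon, B. Bukh, and B. Sudakov, *Discrete Kakeya-type problems and small bases*, Israel J. Math., 174 (2009), pp. 285–301; arXiv:0711.1604.

[2] M. J. Eisner and D. G. Severance, *Mathematical techniques for efficient record segmentation in large shared databases*, J. ACM, 23 (1976), pp. 619–635.

[3] A. Federgruen and H. Groenevelt, *Preemptive scheduling of uniform machines by ordinary network flow techniques*, Management Sci., 32 (1986), pp. 341–349.

[4] S. Im, J. Kulkarni, and K. Munagala, *Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints*, J. ACM, 65 (2018).

[5] S. Jäger, A. Lindermayr, and N. Megow, *The power of proportional fairness for non-clairvoyant scheduling under polyhedral constraints*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2025.

[6] S. Jäger, A. Lindermayr, and B. Zondervan, *Single-Machine Guarantees on Unrelated Machines and Beyond: Proportional Fairness for Nonclairvoyant Polytope Scheduling*, preprint, arXiv:2610.32545, 2026.

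[7] T.-H. Lai and S. Sahni, *Preemptive Scheduling of Uniform Processors with Memory*, manuscript, University of Minnesota.

[8] E. L. Lawler and J. Labetoulle, *On preemptive scheduling of unrelated parallel processors by linear programming*, J. ACM, 25 (1978), pp. 612–619.

[9] N. Megiddo, *Optimal flows in networks with multiple sources and sinks*, Math. Program., 7 (1974), pp. 97–107.

[10] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[11] N. V. Shakhlevich, A. Shioura, and V. A. Strusevich, *Single machine scheduling with controllable processing times by submodular optimization*, Internat. J. Found. Comput. Sci., 20 (2009), pp. 247–269.

[12] N. V. Shakhlevich and V. A. Strusevich, *Preemptive scheduling on uniform parallel machines with controllable job processing times*, Algorithmica, 51 (2008), pp. 451–473.

[13] L. S. Shapley, *Complements and substitutes in the optimal assignment problem*, Naval Res. Logist. Quart., 9 (1962), pp. 45–48.

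[14] A. Shioura, N. V. Shakhlevich, and V. A. Strusevich, *A submodular optimization approach to bicriteria scheduling problems with controllable processing times on parallel machines*, SIAM J. Discrete Math., 27 (2013), pp. 186–204.

[15] A. Shioura, N. V. Shakhlevich, and V. A. Strusevich, *Preemptive models of scheduling with controllable processing times and of scheduling with imprecise computation: A review of solution approaches*, European J. Oper. Res., 266 (2018), pp. 795–818.

[16] D. M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res., 26 (1978), pp. 305–321.
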